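# Sharpness-Aware Minimization with Arbitrary Sampling: A Transport Constant and an Entropy Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of Sharpness-Aware Minimization (SAM) under arbitrary sampling measures a sampling through the Expected Residual (ER) condition, a bound on second moments. We show that second moments do not determine the error floor of SAM, and we identify a quantity that does. For smooth, possibly non-convex components with a strongly convex average, we bound the floor of Unified SAM using a transport constant $\omega$, a Wasserstein distance between the law of the perturbation and its size-biased versions. For normalized SAM and every nonnegative, finitely supported sampling of at most $\tau$ examples, the worst-case floor is $\Theta(\bar L^2\rho^2\omega^2/\mu)$ once $n\bar L/L_{\max}$, the condition number and the ER constants are large enough. An analogous result holds for unnormalized SAM with a small radius and a balanced sampling. For equal-weight batches of size $\tau\le n/22$ and entropy $H$, we prove $\omega^2\ge\log(n/(22\tau))/(32H)$, and explicit samplings attain this order when $n/\tau$ is large. Finally, on ill-conditioned problems, two samplings whose moments agree up to order $\tau/2$ can have floors that differ by a factor of order $\tau$, for every degree of normalization.

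## 1 Introduction

We study the minimization of a finite sum,

$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d,$$

whose components are $L_i$-smooth and bounded below. Write $\bar L=\frac1n\sum_iL_i$ and $L_{\max}=\max_iL_i$.

SAM (Foret et al., 2021) and its unnormalized variant USAM (Andriushchenko & Flammarion, 2022) use each mini-batch twice: first to perturb the iterate, and then to compute the descent direction. Oikonomou & Loizou (2025) combined them into the rule

$$y^t=x^t+\rho\,\Pi\big(g_v(x^t)\big),\qquad x^{t+1}=x^t-\gamma_t\,g_v(y^t).\tag{Unified SAM}$$

Here $g_v=\frac1n\sum_iv_i\nabla f_i$, and the sampling vector $v$ is drawn independently at each iteration. The perturbation is given by $\Pi(g)=(1-\lambda)g+\lambda u(g)$, where $u(g)=g/\|g\|$ and $u(0)=0$. SAM is the case $\lambda=1$ and USAM the case $\lambda=0$. We keep $\rho>0$ and $\lambda\in[0,1]$ fixed.

Their analysis covers arbitrary samplings through the condition

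$$\mathbb E\|g_v(x)\|^2\le2A[f(x)-f^*]+B\|\nabla f(x)\|^2+C.\tag{ER}$$

For $\mu$-PL functions, their Theorem 3.2 gives linear convergence to a neighborhood. As the step size tends to zero, the size of that neighborhood tends to $L_{\max}\rho\,[\lambda^2+(1-\lambda)^2C]/\mu$. We call such a remaining term an *error floor*.

For stochastic gradient descent (SGD), second moments are the natural measure of a sampling (Gower et al., 2019; Khaled & Richtárik, 2020). For SAM, however, the point $y^t$ carries information about the batch, and each component can react to that information. We ask how far the floor can be lowered for a given sampling, and whether (ER) can detect the answer.

**Main Contributions.**

**⋄ A transport constant for each sampling.** For strongly convex $f$, we bound the floor using a constant $\omega_\lambda$ that depends only on $\lambda$, the sampling and the ratios of the $L_i$ (Theorem 3.1).

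**⋄ Matching lower bounds, sampling by sampling.** When $n\bar L/L_{\max}$, the condition number and the ER constants are large, this bound is tight for SAM under every sampling. It is also tight for USAM under every balanced sampling at small radius (Corollary 3.4). The lower bound for SAM holds for all deterministic step sizes up to $1/(2\mu)$. In the same regime, independent draws with probabilities proportional to $L_i$ minimize the floor of SAM, up to a constant, among all samplings of at most $\tau$ examples.

**⋄ An entropy lower bound.** With equal weights and large $n/\tau$, dividing the worst-case floor by $m$ requires $\Omega(m\log(n/\tau))$ random bits per batch (Theorem 3.6). This holds for every $\lambda$ when the noise level is at least $L$ times the perturbation length. By contrast, $2\log_2(n/\tau)$ bits can already divide the variance of SGD by $\tau$.

**⋄ A barrier for analyses based on moments.** We give explicit pairs of samplings with identical ER constants on every problem, whose floors differ by a factor of order $\tau$ when $L/\mu\ge\tau$ (Proposition 4.1). Hence a bound that sees the sampling only through (ER) can improve the floor above by at most a factor of order $L\rho$, in the noise regime just described.

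| Work | Setting | Sampling enters through | Floor |
|---|---|---|---|
| Si & Yun (2023) | SAM, strongly convex | bounded variance | at most $2L^2\rho^2/\mu$; examples with $L/\mu=5$ |
| Oikonomou & Loizou (2025) | Unified SAM, PL | (ER) | at most $L_{\max}\rho[\lambda^2+(1-\lambda)^2C]/\mu$ |
| Corollary 3.4(a) | SAM, strongly convex | $\omega_1$ | $\Theta(\bar L^2\rho^2\omega_1^2/\mu)$ |
| Corollary 3.4(b) | USAM, strongly convex | $\omega_0$ and $C$ | $\Theta(\bar L^2\rho^2C\omega_0^2/\mu)$ |

*Table 1: Error floors. The last two rows hold under the conditions of Corollary 3.4.*

## 2 Samplings and Their Transport Constant

A *sampling* is a finitely supported law $\mathcal D$ on vectors $v\in[0,\infty)^n$ with $\mathbb Ev_i=1$. For any objects $a_1,\dots,a_n$, write $a_v=\frac1n\sum_iv_ia_i$. Assume $L_i>0$ and set

$$p_i=\frac{L_i}{n\bar L},\qquad w=w(v)=\sum_ip_iv_i,\qquad\hat L=\bar L\max_vw(v).$$

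Every $g_v$ is $\hat L$-Lipschitz. We call $\mathcal D$ *balanced* if $w\equiv1$, in which case $\hat L=\bar L$.

Let $\mathcal D_i(v)=v_i\mathcal D(v)$ be the law size-biased by coordinate $i$, and let $\bar{\mathcal D}=\sum_ip_i\mathcal D_i=w\mathcal D$. For a vector-valued function $Y$ of $v$, define

$$\mathcal W(Y)=\sum_ip_i\,W_1\big(\mathrm{law}_{\mathcal D_i}Y,\ \mathrm{law}_{\bar{\mathcal D}}Y\big)=\max_{\phi}\ \mathbb E\sum_ip_i(v_i-w)\,\phi_i(Y(v)).\tag{1}$$

The second equality is Kantorovich duality for the Wasserstein distance $W_1$. The maximum is over 1-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$, which we call *potentials*. Note that $\mathcal W(Y)\le2\,\mathbb E[w\|Y\|]$.

**Definition 2.1 (Transport constant).**

$$\omega_\lambda=\sup_{a_1,\dots,a_n}\frac{\mathcal W(\Pi(a_v))}{\lambda+(1-\lambda)(\mathbb E\|a_v\|^2)^{1/2}},$$

where the $a_i$ range over vectors in any Euclidean space and the denominator is nonzero.

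In words, $\omega_\lambda$ measures how much the perturbation can move when a given example is forced into the batch. A quantity of the form (1) bounds generalization error in Rodríguez-Gálvez et al. (2021). Replace-one arguments for a reused batch appear in Wang et al. (2017).

Two families of balanced samplings will recur.

1. **Independent importance sampling.** Draw $i_1,\dots,i_\tau$ independently from $p$ and set $v=\frac1\tau\sum_ke_{i_k}/p_{i_k}$.
2. **Equal-weight samplings.** Here $L_i=L$ and $v=\frac n\tau\mathbf 1_S$, where $|S|=\tau<n$ and $\mathbb P(i\in S)=\tau/n$. In *$\tau$-nice* sampling, $S$ is uniform among all such sets. In *stratified* sampling, $S$ has one independent uniform element from each of $\tau$ equal strata.

For an equal-weight sampling, $\mathcal D_i$ is the law conditioned on $i\in S$. We put

$$\delta=\mathcal W(\mathbf 1_S/\sqrt\tau).$$

This is an average transport distance in the metric $d(S,S')=\sqrt{2|S\setminus S'|/\tau}$. Taking $a_i=e_i$ shows that $\delta\le\omega_\lambda$ for every $\lambda$.

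## 3 Convergence Analysis and Lower Bounds

### 3.1 Problem class

Fix a sampling and constants $(L_i),\mu,A,B,C$. A problem of any dimension is *admissible* if each $f_i$ is $L_i$-smooth and bounded below, $f$ is $\mu$-strongly convex, and (ER) holds. Admissible problems are $\mu$-PL, so our lower bounds also apply to the PL class.

For a constant step size $\gamma$, let $\bar x^T=\frac1T\sum_{t<T}x^t$. Define

$$\mathrm{Floor}=\sup_{D>0}\ \limsup_{h\to\infty}\ \limsup_{\gamma\to0}\ \sup\ \mathbb E\big[f(\bar x^{\lceil h/\gamma\rceil})-f^*\big].$$

The inner supremum is over admissible problems and starting points with $\|x^0-x^*\|\le D$. We do not optimize numerical constants.

### 3.2 Upper bound

**Theorem 3.1.** *Consider an admissible problem, and set*

$$A'=A+B\bar L,\qquad K=\hat L+\frac{2\bar L^2\omega_\lambda^2}{\mu},\qquad N=4K\rho^2\big[\lambda^2+(1-\lambda)^2C\big].$$

*Assume $32KA'\rho^2(1-\lambda)^2\le1$. For a constant step size $\gamma\le\min\{1/(2\hat L),1/(16A')\}$,*

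$$\tfrac\mu2\mathbb E\|x^T-x^*\|^2\le\big(1-\tfrac{\gamma\mu}2\big)^T\tfrac\mu2\|x^0-x^*\|^2+2\gamma C+N,$$

$$\mathbb E[f(\bar x^T)-f^*]\le\frac{\|x^0-x^*\|^2}{\gamma T}+2\gamma C+N.$$

*In particular, $\mathrm{Floor}\le N$. If instead $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$, then $\limsup_t\frac\mu2\mathbb E\|x^t-x^*\|^2\le N$.*

For SAM there is no restriction on $\rho$. Since $\omega_1\le2$, the theorem recovers the order $L^2\rho^2/\mu$ of Si & Yun (2023) when $\hat L=L$. Oikonomou & Loizou (2026) obtain other neighborhoods for USAM by assuming that every component is convex, which we do not assume.

### 3.3 Lower bounds

The first lower bound applies to every sampling, and choosing the step sizes does not avoid it.

**Theorem 3.2.** *Suppose every $v$ in the support of $\mathcal D$ has at most $\tau$ nonzero entries. Let $\lambda>0$ and $\rho(1-\lambda)\hat L\le1$. Suppose $\omega_1>6\eta$, and define*

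$$\eta=\frac{\tau(4\mu+L_{\max}/n)}{\bar L},\qquad\Lambda=\frac{\bar L^2\rho^2\lambda^2(\omega_1-6\eta)^2}{512\mu}.$$

*For every $T$ and all deterministic $\gamma_0,\dots,\gamma_{T-1}\in[0,1/(2\mu)]$, there are an admissible problem with $(A,B,C)=(\hat L,0,3\hat L^2\rho^2\lambda^2)$ and a start with $f(x^0)-f^*\le6\Lambda$ such that*

$$\mathbb E[f(\hat x)-f^*]\ge\Lambda$$

*for every deterministic convex combination $\hat x$ of $x^0,\dots,x^T$.*

That problem depends on $T$ and on the step sizes. The next theorem uses one fixed problem, attracts an open set of starting points, and includes USAM.

**Theorem 3.3.** *Let $\mathcal D$ be balanced and $\mu\le\bar L/2$. Take vectors $a_i$ with $\sum_ia_i=0$ and $\mathcal W(a_v)>0$, and put*

$$\sigma^2=\mathbb E\|a_v\|^2,\qquad\delta_a=\mathcal W(a_v)/\sigma,\qquad r=\rho\,[\lambda+(1-\lambda)\sigma].$$

*Assume $\bar Lr\le\sigma$, and assume either (i) $\|a_v\|=\sigma$ for all $v$, or (ii) $\lambda=0$.*

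*Then there is an admissible problem with $f(x)=\frac\mu2\|x\|^2$, $B=0$ and $C=4\sigma^2$. It has $A=\mu$ in case (i) and $A=\bar L^2/\mu$ in case (ii). It also has a point $x^\circ$ with*

$$f(x^\circ)-f^*\ge\frac{\bar L^2r^2\delta_a^2}{338\mu}$$

*and the following property. For each $\varepsilon>0$ there is $\zeta>0$ such that, if $\|x^0-x^\circ\|^2+\sum_t\gamma_t^2\le\zeta$, then with probability at least $1-\varepsilon$ the iterates stay within $\varepsilon$ of $x^\circ$ and, when $\sum_t\gamma_t=\infty$, converge to it.*

**Corollary 3.4.**

*(a) **SAM.** Let $\mathcal D$ use at most $\tau$ examples. Assume $\eta\le1/(13\sqrt\tau)$, $A\ge\hat L$ and $C\ge3\hat L^2\rho^2$. Then*

$$\frac{\bar L^2\rho^2\omega_1^2}{2048\mu}\le\mathrm{Floor}\le\frac{8\bar L^2\rho^2\omega_1^2}{\mu}+4\hat L\rho^2.$$

*The two sides have the same order if $\mu\hat L\le\bar L^2\omega_1^2$. This is automatic for balanced samplings, and it holds for any sampling when $\mu$ is small enough.*

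*(b) **USAM.** Let $\mathcal D$ be balanced. Assume $\mu\le\bar L\min\{1/2,\omega_0^2\}$, $A\ge\bar L^2/\mu$, $C>0$ and $32KA'\rho^2\le1$. Then $\mathrm{Floor}=\Theta(\bar L^2\rho^2C\omega_0^2/\mu)$.*

The closest lower bounds we know are those of Si & Yun (2023), who show that a term of order $\rho^2$ is unavoidable for stochastic SAM under particular sampling distributions. Adly & Le (2026) find exact stationarity floors for full-batch methods. Park et al. (2025) construct spurious attractors of full-batch SAM for non-convex $f$. Here the sampling is prescribed in advance, $f$ is a quadratic, and the lower bound depends on that sampling in the same way as the upper bound.

### 3.4 Independent sampling and importance sampling

**Theorem 3.5.**

*(a) Every sampling of at most $\tau$ examples has $\omega_1\ge(1-\tau\max_ip_i)/\sqrt\tau$.*

*(b) Suppose $v=v^1+\dots+v^m$, where the summands are independent, nonnegative and satisfy $w(v^k)\equiv1/m$. Then $\omega_\lambda\le\pi/\sqrt m$ for every $\lambda$.*

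*(c) For $\tau$-nice sampling with $n\ge2\tau$, $\omega_\lambda\le\pi/\sqrt\tau$ for every $\lambda$.*

Part (b) applies with $m=\tau$ to stratified sampling and to independent importance sampling.

Oikonomou & Loizou (2025) derived the probabilities $p_i\propto L_i$ by optimizing an upper bound for single-element sampling. Corollary 3.4(a) and Theorem 3.5 give a matching lower bound for the floor. Under the conditions of that corollary, $\tau$ independent draws from $p$ give SAM a floor of $O(\bar L^2\rho^2/(\mu\tau))$. Every sampling of at most $\tau$ examples has floor $\Omega(\bar L^2\rho^2/(\mu\tau))$, whatever its weights and correlations.

### 3.5 Beyond independence: the entropy of a batch

**Theorem 3.6.** *Consider an equal-weight sampling with $n\ge22\tau$, and let $H$ be the Shannon entropy of $S$ in nats. For every $\lambda$,*

$$\omega_\lambda^2\ge\delta^2\ge\frac{\log(n/(22\tau))}{32H}.$$

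To translate this into a floor, we use the following setting, where $\sigma>0$ is a noise level:

$$L_i=L,\qquad\mu\le L/2,\qquad(A,B,C)=(\mu,0,4\sigma^2),\qquad r:=\rho[\lambda+(1-\lambda)\sigma]\le\sigma/L.\tag{2}$$

**Corollary 3.7.** *Under (2), every equal-weight sampling has $\mathrm{Floor}\ge L^2r^2\delta^2/(338\mu)$. In particular, if $n\ge22\tau$, then*

$$\mathrm{Floor}\ge\frac{L^2r^2}{10816\,\mu}\cdot\frac{\log(n/(22\tau))}{H}.$$

One uniformly drawn example from a stratum has entropy $\log(n/\tau)$. So the effective batch size of SAM is at most a constant times the number of such draws that the entropy of the batch could pay for.

## 4 Explicit Examples

The examples use polynomials over finite fields, a classical source of limited independence (Joffe, 1974). Let $\tau\ge2$, and consider two pairs $(\mathcal D,\mathcal D')$.

**Lines versus $\tau$-nice sampling.** Let $\tau$ be a prime power, and index the $n=\tau^2$ examples by $\mathbb F_\tau^2$. Under $\mathcal D$, the batch is a uniformly random affine line. Let $\mathcal D'$ be $\tau$-nice. Any two points lie on exactly one line, so the two samplings have the same second moments.

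**Reed–Solomon versus stratified sampling.** Let $q\ge\tau$ be a prime power. Index the examples by $X\times\mathbb F_q$, where $X\subseteq\mathbb F_q$ has $\tau$ elements. Under $\mathcal D$, the batch is the graph over $X$ of a uniformly random polynomial of degree at most $\lfloor\tau/2\rfloor$. Let $\mathcal D'$ be stratified, with strata $\{j\}\times\mathbb F_q$. All mixed moments of $v$ of order at most $\lfloor\tau/2\rfloor+1$ agree.

In both pairs, $\mathbb E\|g_v(x)\|^2$ is the same under $\mathcal D$ and $\mathcal D'$, at every point of every problem.

**Proposition 4.1.** *Take either pair. Assume (2), $\tau\ge700$ and $\mu\le L/\tau$. There is one problem, admissible for both samplings, and there are $x^\circ$ and $\zeta>0$ with the following property. If $\|x^0-x^\circ\|^2+\sum_t\gamma_t^2\le\zeta$ and $\sum_t\gamma_t=\infty$, then:*

- *under $\mathcal D$, with probability at least $0.99$, $\ \lim_tf(x^t)-f^*\ge L^2r^2/(1352\mu)$;*
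- *under $\mathcal D'$, $\ \limsup_t\mathbb E[f(x^t)-f^*]\le336\,L^2r^2/(\mu\tau)$.*

Under (2), $r^2$ has the same order as $\rho^2[\lambda^2+(1-\lambda)^2C]$. Any floor expressed through $L,\mu,A,B,C$ alone must therefore be at least of order $L^2\rho^2[\lambda^2+(1-\lambda)^2C]/\mu$. Knowing the batch size and the first $\tau/2$ moments of the sampling does not help.

Expansions in $\rho$ suggest a different picture. For sufficiently regular losses, the first-order drift of USAM depends on the sampling only through the gradient covariance (Compagnoni et al., 2023; Luo et al., 2025). There is no contradiction, because our Hessians vary on the scale of the perturbation. The assumptions behind (ER) allow this.

**Intermediate samplings.** Let $\tau=m\ell$ with $2\le\ell\le q$, and choose $X\subseteq\mathbb F_q$ of size $\ell$. Index the examples by $[m]\times X\times\mathbb F_q$. Draw $\alpha_k,\beta_k\in\mathbb F_q$ independently and uniformly, and take

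$$S=\{(k,j,\alpha_kj+\beta_k):k\in[m],\ j\in X\}.$$

**Proposition 4.2.** *For every $m$, this sampling has the second moments of stratified sampling. Its entropy is $H=2m\log(n/\tau)$, and*

$$\frac1{2\sqrt m}\le\delta\le\omega_\lambda\le\frac\pi{\sqrt m}.$$

*If (2) holds, $\mu\le L/m$ and $L\rho(1-\lambda)\le1/26$, then $\mathrm{Floor}=\Theta(L^2r^2/(\mu m))$.*

Thus Theorem 3.6 and Corollary 3.7 are tight up to constants when $n/\tau\ge484$. The case $m=1$ gives SGD the full variance reduction of stratified sampling. It gives Unified SAM no reduction in the order of the floor.

## 5 Conclusion

In the regimes of Corollary 3.4, the transport constant determines the worst-case floor of SAM and USAM. Low moments of the sampling do not control this constant, and making it small requires entropy.

The results have limits. Our upper bound needs strong convexity, and we do not claim it for PL functions. For $0<\lambda<1$, our bounds match for the samplings of Proposition 4.2, but we do not prove this for every sampling. The hard problems have non-convex components and large dimension. They are also built for a known sampling, so they do not cover a random relabeling of the data made after the problem is fixed. Finally, the floor measures training error and says nothing about generalization.

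# Supplementary Material

Appendix A collects the tools, and Appendix B proves the results in the order stated.

## A Technical Preliminaries

### A.1 Smooth extensions

**Theorem A.1 (Wells, 1973; see also Azagra et al., 2018).** *Let values $F_x\in\mathbb R$ and vectors $G_x\in\mathbb R^d$ be given for $x$ in a set $E\subseteq\mathbb R^d$. They are the values and gradients of an $M$-smooth function on $\mathbb R^d$ if, for all $x,x'\in E$,*

$$\Big|F_{x'}-F_x-\tfrac12\langle G_x+G_{x'},x'-x\rangle\Big|\le\frac M4\|x-x'\|^2-\frac1{4M}\|G_x-G_{x'}\|^2.$$

From now on we write $x=(s,z)$ with $s\in\mathbb R$, and $e_0=(1,0)$.

**Lemma A.2.** *Let $(s_k,z_k)$ be finitely many distinct points with $z_k\ne0$, and let $c_k$ be reals with $|c_k|\le\|z_k\|$. Suppose that each pair $k\ne l$ satisfies one of the following:*

- *$z_k\perp z_l$;*
- *$s_k=s_l$ and $|c_k-c_l|\le\|z_k-z_l\|$.*

*Let $z_-$ and $z_+$ be the smallest and largest $\|z_k\|$. There is a bounded 2-smooth function $\Phi$ that equals $c_k(s-s_k)$ near each $(s_k,z_k)$, vanishes when $\|z\|\le z_-/4$, and satisfies $\|\nabla\Phi(s,z)\|\le2\min\{\|z\|,2z_+\}$.*

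*Proof.* Prescribe the value and gradient of $c_k(s-s_k)$ on a small ball around each point. Prescribe zero value and gradient on $Z=\{\|z\|\le z_-/4\}\cup\{\|z\|\ge2z_+\}$. Let $Q$ be the right side minus the left side in Theorem A.1, with $M=2$.

Within one ball, or within $Z$, we have $Q=\frac12\|x-x'\|^2\ge0$.

For two centers with $s_k=s_l$ and $|c_k-c_l|\le\|z_k-z_l\|$, we have $Q\ge\frac38\|z_k-z_l\|^2>0$.

For any two points with gradients $ce_0$ and $c'e_0$, the inequality $\frac12|c+c'||s-s'|\le\frac12(s-s')^2+\frac18(c+c')^2$ gives

$$Q\ge\tfrac12\|z-z'\|^2-\tfrac14(c^2+c'^2)-|F_x|-|F_{x'}|.$$

For two centers with $z_k\perp z_l$, this is at least $\frac14(\|z_k\|^2+\|z_l\|^2)$. For a center and a point of $Z$, we have $\|z_k-z'\|\ge\frac34\|z_k\|$, so it is at least $\|z_k\|^2/32$.

These bounds are strictly positive, and the last is uniform over $Z$. They therefore persist on small enough balls, and Theorem A.1 gives $\Phi$. Both $\Phi$ and $\nabla\Phi$ vanish at $z=0$ and for $\|z\|\ge2z_+$. This gives boundedness and the gradient estimate. ∎

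Given functions $\Phi_1,\dots,\Phi_n$ from this lemma for the same points, define

$$\Psi_i=\frac{L_i}8\Big(\sum_jp_j\Phi_j-\Phi_i\Big).$$

Each $\Psi_i$ is bounded and $L_i/2$-smooth, and $\sum_i\Psi_i=0$. Moreover,

$$\nabla\Psi_v=-\frac{\bar L}8\sum_ip_i(v_i-w)\nabla\Phi_i,\qquad\|\nabla\Psi_v(s,z)\|\le\frac{\hat L}2\min\{\|z\|,2z_+\}.\tag{3}$$

### A.2 Flipping one sign

The next lemma combines the argument of Peres (2004) for weighted majorities with the random hyperplanes of Goemans & Williamson (1995).

**Lemma A.3.** *Let $G=c+\sum_{k=1}^m\epsilon_kd_k$, where $c,d_k$ are fixed vectors and the $\epsilon_k$ are independent uniform signs. Obtain $G'$ by flipping one uniformly chosen sign. Then*

$$\mathbb E\|\Pi(G)-\Pi(G')\|\le\frac\pi{\sqrt m}\Big[\lambda+(1-\lambda)(\mathbb E\|G\|^2)^{1/2}\Big].$$

*Proof.* First, $\mathbb E\|G-G'\|=\frac2m\sum_k\|d_k\|\le2(\mathbb E\|G\|^2/m)^{1/2}$.

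Next, let $\xi$ be a standard Gaussian vector. For any fixed $G,G'$,

$$\|u(G)-u(G')\|\le\tfrac\pi2\,\mathbb E_\xi\big|\operatorname{sgn}\langle\xi,G\rangle-\operatorname{sgn}\langle\xi,G'\rangle\big|.$$

Indeed, the right side is the angle between the vectors when both are nonzero, and it is $\pi/2$ when exactly one is zero.

For fixed $\xi$, the function $\varphi(\epsilon)=\operatorname{sgn}\langle\xi,G\rangle$ is monotone in each $\epsilon_k$, say in direction $\kappa_k\in\{\pm1\}$. Flipping $\epsilon_k$ changes it by $2\kappa_k\mathbb E[\epsilon_k\varphi]$ in mean absolute value. The average over $k$ is at most $\frac2m\mathbb E|\sum_k\kappa_k\epsilon_k|\le2/\sqrt m$. Hence $\mathbb E\|u(G)-u(G')\|\le\pi/\sqrt m$, and the triangle inequality finishes the proof. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 3.1

Condition on $x=x^t$. Write $\Delta=f(x)-f^*$ and $R=\lambda+(1-\lambda)(\mathbb E\|g_v(x)\|^2)^{1/2}$. Then

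$$\mathbb E\|y-x\|^2\le\rho^2R^2,\qquad\mathbb E\|g_v(x)\|^2\le2A'\Delta+C,$$

where the second bound uses $\|\nabla f(x)\|^2\le2\bar L\Delta$. Decompose

$$\mathbb Eg_v(y)=\mathbb E[w\nabla f(y)]+\beta,\qquad\beta=\frac1n\sum_i\mathbb E[(v_i-w)\nabla f_i(y)].$$

For a unit vector $e$, the map $Y\mapsto\langle e,\nabla f_i(x+\rho Y)\rangle$ is $\rho L_i$-Lipschitz. So (1), with $a_i=\nabla f_i(x)$, gives $\|\beta\|\le\bar L\rho\,\omega_\lambda R$.

Convexity and smoothness of $f$ give $\langle\nabla f(y),x-x^*\rangle\ge\Delta-\frac{\bar L}2\|y-x\|^2$. Strong convexity gives $\|\beta\|\|x-x^*\|\le\Delta/4+2\|\beta\|^2/\mu$. Since $\mathbb Ew=1$ and $\bar Lw\le\hat L$,

$$\mathbb E\langle g_v(y),x-x^*\rangle\ge\tfrac34\Delta-\Big(\frac{\hat L}2+\frac{2\bar L^2\omega_\lambda^2}\mu\Big)\rho^2R^2.$$

Also $\mathbb E\|g_v(y)\|^2\le2(2A'\Delta+C)+2\hat L^2\rho^2R^2$. With $\gamma\hat L\le1/2$, we obtain

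$$\mathbb E\|x^{t+1}-x^*\|^2\le\|x-x^*\|^2-\tfrac32\gamma\Delta+2\gamma K\rho^2R^2+4\gamma^2A'\Delta+2\gamma^2C.$$

Now use $R^2\le2\lambda^2+2(1-\lambda)^2(2A'\Delta+C)$. The conditions on $\rho$ and $\gamma$ bound each of the two positive multiples of $\Delta$ by $\gamma\Delta/4$. Hence

$$\mathbb E\|x^{t+1}-x^*\|^2\le\|x-x^*\|^2-\gamma\Delta+\gamma(N+2\gamma C).$$

Summing over $t$ and applying Jensen's inequality gives the bound for $\bar x^T$. Substituting $\Delta\ge\frac\mu2\|x-x^*\|^2$ and unrolling gives the linear rate. If $\gamma_t\to0$, the same recursion holds for all large $t$, and $\sum_t\gamma_t=\infty$ yields the last claim. ∎

### B.2 Proof of Theorem 3.2

We put the strong convexity on a few examples that most batches miss. On the remaining batches, a tiny gradient decides the direction of the normalized perturbation.

Put $r_0=\rho\lambda$. Since $\omega_1\le2$, we have $\eta<1/3$.

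**Step 1: a rarely sampled set.** Let $h_i=\bar{\mathcal D}(v_i>0)$, so that $\sum_ih_i\le\tau$. Order the indices by increasing $h_i/p_i$. Let $J$ be the shortest initial segment with $p_J:=\sum_{i\in J}p_i\ge4\mu/\bar L$. Then $p_J\le\eta/\tau$, and the ordering gives $\sum_{i\in J}h_i\le\tau p_J\le\eta$.

Call $v$ a *hit* if $v_i>0$ for some $i\in J$, and a *miss* otherwise. Thus $\mathbb E[w\mathbf 1_{\rm hit}]\le\eta$.

For a number $\nu\in(\mu,4\mu/3]$ chosen below, set $\mu_i=\nu L_i/(\bar Lp_J)$ for $i\in J$ and $\mu_i=0$ otherwise. Then $\mu_i\le L_i/3$, $\mu_v\le\hat L/3$ and $\mathbb E\mu_v=\nu$. Also, $\mu_v>0$ exactly on hits.

Choose vectors $a_i$ and potentials $\phi_i$ such that

$$u_v=u(a_v),\qquad\psi_v=\sum_ip_i(v_i-w)\phi_i(u_v)$$

satisfy $\mathbb E\psi_v\ge\omega_1-\eta$. Since $|\psi_v|\le2w$, we get $\mathbb E[\psi_v\mathbf 1_{\rm miss}]\ge\omega_1-3\eta$.

**Step 2: a scalar process.** Define

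$$s_{t+1}=\begin{cases}s_t+\gamma_t\bar Lr_0\psi_v/8&\text{on a miss},\\[2pt]s_t-\gamma_t\mu_v\big[(1+\rho(1-\lambda)\mu_v)s_t+r_0\operatorname{sgn}s_t\big]&\text{on a hit}.\end{cases}$$

Let $\nu'=\mathbb E[\mu_v(1+\rho(1-\lambda)\mu_v)]\le4\nu/3\le2\mu$, and let $s^*=\bar Lr_0(\omega_1-6\eta)/(16\mu)$. Since $\nu\le\eta\bar L/3$,

$$\mathbb Es_{t+1}\ge(1-\gamma_t\nu')\mathbb Es_t+\gamma_tr_0\Big[\frac{\bar L}8(\omega_1-3\eta)-\nu\Big]\ge(1-\gamma_t\nu')\mathbb Es_t+2\gamma_t\mu s^*.$$

Because $\gamma_t\nu'\le1$, induction shows that $s_0\ge s^*$ implies $\mathbb Es_t\ge s^*$ for all $t\le T$.

Choose $\nu$ so that no slope $1-\gamma_t\mu_v(1+\rho(1-\lambda)\mu_v)$ vanishes. This excludes finitely many values. Every reachable $s_t$ is then one of finitely many nonconstant affine functions of $s_0$. So we can pick $s_0\in[s^*,2s^*]$ such that the finite set $\mathcal S$ of values reachable by time $T$ does not contain $0$.

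**Step 3: the problem.** Let $z$ range over an orthogonal sum of copies of the space of the $a_i$, one for each $\alpha\in\mathcal S$. Denote the embeddings by $\iota_\alpha$.

Apply Lemma A.2 to the distinct points $(\alpha,r_0\iota_\alpha u_v)$ with $u_v\ne0$, using slopes $r_0\phi_i(u_v)$. This gives $\Phi_i$ and $\Psi_i$. By (3),

$$\nabla\Psi_v(\alpha,r_0\iota_\alpha u_v)=-\frac{\bar Lr_0}8\psi_ve_0.\tag{4}$$

The identity also holds when $u_v=0$, since both sides vanish.

For $i\notin J$, let $\chi_i$ be smooth and compactly supported, and equal to $\langle\iota_\alpha a_i,z\rangle$ near each $(\alpha,0)$. For $i\in J$, let $\chi_i=-|J|^{-1}\sum_{j\notin J}\chi_j$. Define

$$f_i(x)=\frac{\mu_i}2\|x\|^2+\Psi_i(x)+\varepsilon\chi_i(x),\qquad x^0=(s_0,0).$$

Then $f=\frac\nu2\|x\|^2$. Each $f_i$ is bounded below, and it is $L_i$-smooth for small $\varepsilon>0$.

By (3), $\|g_v(x)\|\le\mu_v\|x\|+\hat Lr_0+O(\varepsilon)$ uniformly in $x$. Since $\mathbb E\mu_v^2\le\hat L\nu/3$, (ER) holds with $(\hat L,0,3\hat L^2r_0^2)$ for small $\varepsilon$.

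**Step 4: the iterates follow the scalar process.** Fix a sequence of $T$ sampling vectors. We show by induction that $x^t\to(s_t,0)$ as $\varepsilon\to0$. Recall that every $\Psi_i$ vanishes near the axis $z=0$.

- On a miss, $g_v(x^t)=\varepsilon(0,\iota_{s_t}a_v)$ exactly, once $\varepsilon$ is small. Hence $y^t\to(s_t,r_0\iota_{s_t}u_v)$, and (4) gives the first case of the recursion.
- On a hit, $g_v(x^t)\to\mu_vs_te_0\ne0$. Hence $y^t\to\big((1+\rho(1-\lambda)\mu_v)s_t+r_0\operatorname{sgn}s_t,\,0\big)$. The gradient there tends to $\mu_v$ times this point, which gives the second case.

There are finitely many such sequences and $\nu>\mu$. So for small $\varepsilon$ we have $\mathbb E\langle x^t,e_0\rangle\ge\sqrt{\mu/\nu}\,s^*$ for all $t\le T$. Jensen's inequality gives $\mathbb Ef(\hat x)\ge\frac\mu2(s^*)^2=\Lambda$. Finally, $f(x^0)\le2\nu(s^*)^2\le6\Lambda$. ∎

### B.3 Proof of Theorem 3.3

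**The point.** Choose potentials such that $\psi_v=\sum_ip_i(v_i-1)\phi_i(a_v)$ has mean $\sigma\delta_a$. Note that $\delta_a\le2$. For $b\ge0$, put

$$\theta(b)=\rho\Big(1-\lambda+\frac\lambda{\sqrt{b^2+\sigma^2}}\Big).$$

In both cases (i) and (ii), $\rho\Pi((b,a_v))=\theta(b)\,(b,a_v)$. By the intermediate value theorem, some $b>0$ solves

$$b\,(1+\mu\theta)=\frac{\bar L}8\,\theta\sigma\delta_a,\qquad\theta=\theta(b).\tag{5}$$

Since $\theta\sigma\le r$, we have $b\le\bar Lr/4\le\sigma/4$. It follows that $\theta\sigma\ge0.97r$. Also $\mu\theta\le\mu r/\sigma\le1/2$. Therefore $b\ge\bar Lr\delta_a/13$.

Set $x^\circ=(b/\mu,0)$. Then $\frac\mu2\|x^\circ\|^2=b^2/(2\mu)$, which has the claimed size.

**The problem.** Apply Lemma A.2 to the distinct points $y_v^\circ=x^\circ+\theta(b,a_v)$ with $a_v\ne0$, using slopes $\theta\phi_i(a_v)$. All these points have the same first coordinate. Define

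$$f_i(x)=\frac{\mu L_i}{2\bar L}\|x\|^2+\langle a_i,z\rangle+\Psi_i(x).$$

These functions are $L_i$-smooth and bounded below, and $f=\frac\mu2\|x\|^2$. Since the sampling is balanced,

$$g_v(x)=\mu x+(0,a_v)+\nabla\Psi_v(x).$$

In case (i), (3) gives $\|\nabla\Psi_v\|\le\bar L\theta\sigma\le\sigma$. Hence $\mathbb E\|g_v(x)\|^2\le\mu^2\|x\|^2+4\sigma^2$.

In case (ii), (3) gives $\|\nabla\Psi_v(x)\|\le\bar L\|x\|/2$. Hence $\mathbb E\|g_v(x)\|^2\le\bar L^2\|x\|^2+2\sigma^2$.

These are the stated ER bounds.

**Attraction.** Let $U$ be a small closed ball around $x^\circ$, of radius $\varrho\le\varepsilon$. On $U$ we have $g_v(x)=\mu x+(0,a_v)\ne0$. So the perturbed point depends continuously on $x$ and stays near $y_v^\circ$.

Near $y_v^\circ$ we have $\nabla\Psi_v=-\bar L\theta\psi_ve_0/8$, including when $a_v=0$. The mean update direction on $U$ is therefore

$$F(x)=\mu x+\mu\rho\,\mathbb E\,\Pi\big(\mu x+(0,a_v)\big)-\frac{\bar L}8\theta\sigma\delta_a\,e_0.$$

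By (5) and $\mathbb Ea_v=0$, we have $F(x^\circ)=0$. The map $\Pi$ is monotone, because it is a subgradient of $\frac{1-\lambda}2\|\cdot\|^2+\lambda\|\cdot\|$. Hence $\langle F(x),x-x^\circ\rangle\ge\mu\|x-x^\circ\|^2$ on $U$.

Let $G$ bound the norms of all update directions on $U$, and put

$$V_t=\|x^t-x^\circ\|^2+G^2\sum_{k\ge t}\gamma_k^2.$$

Stopped on leaving $U$, this is a nonnegative supermartingale. Before that time, its expected decrease at step $t$ is at least $2\mu\gamma_t\|x^t-x^\circ\|^2$.

The probability of leaving $U$ is at most $V_0/\varrho^2$, which is at most $\varepsilon$ for small $\zeta$. On the event of never leaving, almost surely $V_t$ converges and $\sum_t\gamma_t\|x^t-x^\circ\|^2<\infty$. If $\sum_t\gamma_t=\infty$, these two facts force $x^t\to x^\circ$. ∎

**Consequence for the floor.** Start at $x^\circ$, take $\lceil h/\gamma\rceil$ steps of size $\gamma$, and set the later step sizes to zero. Then $\sum_t\gamma_t^2\to0$ as $\gamma\to0$. Hence

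$$\mathrm{Floor}\ge\frac{\bar L^2r^2\delta_a^2}{338\mu}\tag{6}$$

for every class that contains this problem.

### B.4 Proof of Corollary 3.4

The upper bounds follow from Theorem 3.1.

(a) Theorem 3.5(a), proved independently below, gives $\omega_1\ge(1-\eta)/\sqrt\tau\ge12\eta$. Now apply Theorem 3.2. Its starting point is at distance at most $2s^*$ from the minimizer, for every $T$. For balanced samplings, $\hat L=\bar L$ and $\mu/\bar L\le\eta/(4\tau)\le\omega_1^2$.

(b) Choose $a_i$ whose ratio in Definition 2.1 is at least $\omega_0/2$. Replace $a_i$ by $a_i-(L_i/\bar L)\bar a$, where $\bar a=\frac1n\sum_ja_j$. Since $w\equiv1$, this translates $a_v$ by $-\bar a$. It preserves $\mathcal W(a_v)$ and does not increase $\mathbb E\|a_v\|^2$.

Rescale so that $4\sigma^2=C$. The radius condition implies $\bar L\rho\le1$, so case (ii) of Theorem 3.3 applies. Inequality (6) gives the lower bound. ∎

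### B.5 Proof of Theorem 3.5

(a) Take $a_i=p_ie_i$ and $\phi_i(Y)=Y_i$. Write $b=(p_iv_i)_i$, so that $u(a_v)=u(b)$. The vector $b$ has at most $\tau$ nonzero entries, and they sum to $w$. Therefore

$$\sum_ip_i(v_i-w)u(b)_i=\|b\|-w\sum_ip_iu(b)_i\ge w\Big(\frac1{\sqrt\tau}-\sqrt\tau\max_ip_i\Big).$$

Take expectations and use (1).

(b) We use a size-bias coupling (see Goldstein & Rinott, 1996). Choose $k$ uniformly and draw an independent copy $\tilde v^k$ of $v^k$. Then choose $I=i$ with probability $mp_i\tilde v_i^k$, and put $v'=v-v^k+\tilde v^k$.

The index $I$ has law $p$ and is independent of $v$. Summing over $k$ shows that $v'$ has law $\mathcal D_i$ given $I=i$. Hence

$$\mathcal W(\Pi(a_v))\le\mathbb E\|\Pi(a_v)-\Pi(a_{v'})\|.$$

The pair $(v,v')$ can also be generated as follows. Draw two copies of each summand, select one of each by independent signs, and flip one uniformly chosen sign. Apply Lemma A.3 conditionally on the copies, and then Jensen's inequality.

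(c) Draw $I$ uniformly and independently of $S$. If $I\in S$, set $S'=S$. Otherwise replace a uniform element of $S$ by $I$. Given $I=i$, the set $S'$ is uniform among the sets containing $i$.

Given $I\notin S$, the pair $(S,S')$ is a uniform pair of sets differing by one swap. Since $n\ge2\tau$, it can be generated by drawing $\tau$ random disjoint pairs of indices, selecting one index from each by independent signs, and flipping one sign. Conclude as in (b). ∎

### B.6 Proof of Theorem 3.6

If $\delta$ is small, an example can be inserted into a batch while evicting few others. We build a stationary chain that stores about $\delta^{-2}$ independent random examples in one batch.

Let $P$ be the law of $S$. We have $\delta>0$, because conditioning on $i\in S$ changes $P$. Let $(S,I,S')$ have the following law $\Gamma$. The index $I$ is uniform on $[n]$. Given $I=i$, the pair $(S,S')$ is an optimal coupling of $P$ and $P(\cdot\mid i\in S)$. Then $S$ is independent of $I$, and

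$$\mathbb E\,d(S,S')=\delta,\qquad\Gamma(I=i,S'=Q)=\frac{P(Q)}\tau\mathbf 1_{i\in Q}.\tag{7}$$

In particular, $S'$ has law $P$.

**The chain.** Let $m=\lceil1/(4\delta^2)\rceil$ and $S_0\sim P$. Let $I_1,\dots,I_m$ be uniform on $[n]$, independent of each other and of $S_0$. At step $t$, toss a fair coin.

- On heads, propose a set drawn from $\Gamma(S'\in\cdot\mid S=S_{t-1},I=I_t)$.
- On tails, propose a set drawn from $\Gamma(S\in\cdot\mid S'=S_{t-1})$.

Accept the proposal as $S_t$ if its distance from $S_{t-1}$ is at most $2\delta$. Otherwise set $S_t=S_{t-1}$.

If $S_{t-1}\sim P$, then the current set and the proposal have the symmetrized law of $(S,S')$. The acceptance rule is symmetric, so $S_t\sim P$. Writing $d=d(S,S')$, we also get

$$\frac1\tau\,\mathbb E|S_{t-1}\setminus S_t|=\frac12\,\mathbb E\big[d^2\mathbf 1_{d\le2\delta}\big]\le\delta^2.\tag{8}$$

**Inserted examples survive.** Let $E_t$ be the event that step $t$ shows heads and is accepted. Markov's inequality gives $\mathbb P(E_t)\ge1/4$. By (7),

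$$\mathbb P(E_t,\,I_t=i,\,S_t=Q)\le\frac{P(Q)}{2\tau}\mathbf 1_{i\in Q}.$$

Given $S_t$, the later steps are independent of $(E_t,I_t)$. Together with (8), this yields

$$\mathbb P(E_t,\ I_t\notin S_m)\le\frac{\mathbb E|S_t\setminus S_m|}{2\tau}\le\frac{(m-t)\delta^2}2\le\frac18.$$

Hence $\alpha_t:=\mathbb P(I_t\in S_m)\ge1/8$.

**Counting information.** If $I_t$ and $S_m$ were independent, the event $I_t\in S_m$ would have probability $\tau/n$. The data-processing inequality therefore bounds their mutual information:

$$\mathsf I(S_m;I_t)\ge\alpha_t\log\frac{\alpha_tn}\tau+(1-\alpha_t)\log(1-\alpha_t)\ge\alpha_t\log\frac{\alpha_tn}{e\tau}\ge\frac18\log\frac n{22\tau}.$$

Since the $I_t$ are independent,

$$H\ge\mathsf I(S_m;I_1,\dots,I_m)\ge\sum_{t=1}^m\mathsf I(S_m;I_t)\ge\frac1{32\delta^2}\log\frac n{22\tau}.\qquad∎$$

### B.7 Proof of Corollary 3.7

Take $a_i=c\,(e_i-\mathbf 1/n)$ with $c>0$. These vectors sum to zero, and $\|a_v\|^2=c^2(1-\tau/n)/\tau$ for every batch. Choose $c$ so that this equals $\sigma^2$. Then

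$$\delta_a=\frac{\delta}{\sqrt{1-\tau/n}}\ge\delta.$$

Case (i) of Theorem 3.3 applies. Combine (6) with Theorem 3.6. ∎

### B.8 Proofs of Propositions 4.1 and 4.2

Suppose that any two distinct batches satisfy $|S\setminus S'|\ge k$. In every coupling of $\mathcal D$ and $\mathcal D_i$, the two batches differ whenever $i\notin S$. Hence

$$\delta\ge(1-\tau/n)\sqrt{2k/\tau}.\tag{9}$$

**Proposition 4.1.** Distinct lines share at most one point. Distinct polynomials of degree at most $\lfloor\tau/2\rfloor$ agree on at most $\tau/2$ points. So (9) gives $\delta\ge1/2$ for $\mathcal D$ in both pairs.

Use the problem of Theorem 3.3 for $\mathcal D$, with the vectors of Section B.7 and $\varepsilon=0.01$. This proves the first claim.

The same problem is admissible for $\mathcal D'$, because the second moments agree. For $\mathcal D'$, Theorem 3.5 and $\mu\le L/\tau$ give $K\le21L^2/(\mu\tau)$. By (2), $L\rho(1-\lambda)\le1$ and $A'=\mu$. Thus

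$$32KA'\rho^2(1-\lambda)^2\le672/\tau\le1.$$

Theorem 3.1 applies with $N\le16Kr^2\le336L^2r^2/(\mu\tau)$. Since $f(x)-f^*=\frac\mu2\|x-x^*\|^2$, the second claim follows.

**Proposition 4.2.** The values $\alpha_kj+\beta_k$ are uniform and pairwise independent, which gives the second moments. There are $q^{2m}$ equally likely batches and $q=n/\tau$, which gives the entropy.

Distinct batches differ in at least $\ell-1\ge\ell/2$ examples, so (9) gives $\delta\ge1/(2\sqrt m)$. Theorem 3.5(b), applied to the $m$ independent groups, gives $\omega_\lambda\le\pi/\sqrt m$.

Under the additional assumptions, $K\le21L^2/(\mu m)$ and $32KA'\rho^2(1-\lambda)^2\le672/676<1$. Theorem 3.1 and Corollary 3.7 now give

$$\frac{L^2r^2}{1352\,\mu m}\le\mathrm{Floor}\le\frac{336\,L^2r^2}{\mu m}.\qquad∎$$
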